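# A Sharp Characterization of Non-Expansive Kalman Updates under Model Misspecification

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which errors in the covariance of a Gaussian predictive law are harmless, in the sense that a Kalman update cannot increase the expected total variation distance to the optimal filter, whatever the error in the mean. Let $P$ be the true covariance and $\widehat P$ the misspecified one. Our main result is that this property holds for every linear–Gaussian sensor if, and only if, $\widehat P=kP$ with $k\ge k_\star=0.2846\ldots$, the root in $(0,1)$ of $2k\log(1/k)=1-k$. The threshold is the same in every dimension. Thus the covariance can be uniformly underestimated by a factor of $3.5$, while every non-proportional inflation admits an expansive update. For a fixed scalar sensor and $\widehat P\succeq P$, we prove that non-expansivity holds exactly when the two Kalman gains are parallel. The proofs combine a differential form of the Bayesian total variation balance with two inequalities for densities of noncentral Gaussian quadratic forms. Finally, we verify non-expansivity at all times for translation-invariant Kalman filters with inflated covariances, and exhibit an inflated two-dimensional filter that expands at a positive fraction of all times.

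## 1. Introduction

### 1.1. Motivation and problem statement

Two filters that assimilate the same observation need not move closer to each other. Let $\xi$ be the true predictive law of the state, $\nu$ a misspecified one, $U_Y$ the Bayesian update and $L(\xi)$ the true law of the observation $Y$. On average, updating cannot increase the relative entropy of $\xi$ with respect to $\nu$ [3] or decrease their fidelity [11]. In total variation, however, the balance

$$
\mathcal T(\xi,\nu):=\|\xi-\nu\|_{\rm TV}-\mathbb E^{L(\xi)}\big[\|U_Y(\xi)-U_Y(\nu)\|_{\rm TV}\big] \tag{1}
$$

can have either sign. McDonald and Yüksel [9] give a three-state example with $\mathcal T<0$, and show that the expected distance can at most double.

González, Akyildiz, Crisan and Míguez [6] express $\mathcal T$ as a non-negative remainder minus a covariance. They obtain long-time error bounds and almost sure coalescence of misspecified filters when the updates are *non-expansive*, meaning that $\mathcal T\ge0$. They verify this hypothesis for Gaussian laws $\xi=\mathcal N(m,P)$ and $\nu=\mathcal N(\widehat m,\widehat P)$, with arbitrary means, in two cases: scalar models with $\widehat P\ge P$, and multivariate models with $\widehat P=P$ [6, Proposition 5.1 and Remark 5.2]. For scalar $\widehat P<P$, their numerical values show both signs.

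These results suggest that overestimating the covariance is safe and underestimating it is not. This would agree with the practice of data assimilation, where covariances are inflated multiplicatively [1] or additively [8]. We therefore pose the following question: *for which pairs $(P,\widehat P)$ is the update non-expansive for all values of the means?* It is natural to quantify over the means because, in a Kalman filter, the covariances are deterministic while the error in the mean is random and typically unbounded. The answer turns out to depend first on the shape of $\widehat P$, and only then on its size.

### 1.2. Contributions

#### 1.2.1. A characterization for arbitrary sensors

Let $k_\star=0.2846\ldots$ be the unique solution in $(0,1)$ of

$$
2k\log(1/k)=1-k. \tag{2}
$$

We prove that, in every dimension,

$$
\mathcal T\ge0\ \text{ for all means and all linear–Gaussian sensors}
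\quad\Longleftrightarrow\quad
\widehat P=kP\ \text{ with }\ k\ge k_\star
$$

(Theorem 4.6). In dimension one, this replaces the sufficient condition $k\ge1$ of [6] by the exact one. In higher dimensions we know of no earlier result with $\widehat P\ne P$.

#### 1.2.2. Inflated covariances and a fixed sensor

If $\widehat P\succeq P$, the update is non-expansive whenever the two covariances and the information matrix of the sensor are diagonal in a common system of coordinates (Theorem 4.1). For a scalar sensor this condition is also necessary, and it says that the two Kalman gains are parallel (Corollary 4.3). Without it, expansion by a fixed factor can occur even for inflated laws arbitrarily close to the true one (Proposition 4.4).

#### 1.2.3. A differential balance identity

The argument in [6] shows that the covariance term is non-positive. It cannot reach the threshold, since that term is already positive at $k=1/2$ [6, Table 1]. We instead reveal the observation gradually, as in the incremental Gaussian channel [7] and in stochastic localization [5]. This gives an exact formula for $\mathcal T$ in terms of two densities of Gaussian quadratic forms (Theorem 3.1). We compare these densities by integrating along a path of steepest descent, a classical device for approximating densities [4] which here yields exact inequalities. One of them extends to unequal weights the inequality behind Sen's bound on the mode of the noncentral $\chi^2$ law [12, 15].

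#### 1.2.4. Analytical examples

We verify non-expansivity along the whole Kalman recursion, with misspecified dynamics, for commuting systems of any dimension and for scalar systems down to the threshold $k_\star$. We also show that, with a scalar sensor and a controllability condition, non-parallel stationary gains produce expansive updates at a positive fraction of all times.

### 1.3. Outline of the paper

Section 2 describes the model. Section 3 states the differential identity and the density inequalities, from which Section 4 derives the main results. Kalman filters are treated in Section 5, and Section 6 lists some remaining questions. The longer proofs appear in two appendices.

### 1.4. Notation

We identify absolutely continuous laws with their densities, and write

$$
O(\xi,\nu):=\int\min\{\xi(x),\nu(x)\}\,dx=1-\|\xi-\nu\|_{\rm TV}
$$

for their overlap. Thus $\mathcal T$ is the expected gain in overlap. The Loewner order is denoted by $\succeq$, and all state covariances are positive definite. The variables $N,N_1,N_2,\dots$ are standard normal and $\mathsf e$ is exponential with mean one. They are independent of each other and of everything else. The density of $\mathcal N(0,\epsilon)$ is $\varphi_\epsilon$, and $\varphi=\varphi_1$. Complex powers and logarithms take their principal values.

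## 2. Gaussian updates

### 2.1. Model

Let $\xi=\mathcal N(m,P)$ and $\nu=\mathcal N(\widehat m,\widehat P)$ be laws on $\mathbb R^d$. A *sensor* is a pair $(H,R)$ with $R\succ0$. It produces the observation

$$
Y=HX+V,\qquad X\sim\xi,\qquad V\sim\mathcal N(0,R),
$$

where $V$ is independent of $X$. Its information matrix is $J:=H^\top R^{-1}H$. If $g_y$ is the likelihood, then $U_y(\mu):=g_y\mu/\mu(g_y)$. The sensor is *scalar* when $H=h^\top$ for some non-zero $h\in\mathbb R^d$. In that case the innovation variances and the Kalman gains are

$$
S=h^\top Ph+R,\qquad \widehat S=h^\top\widehat Ph+R,\qquad G=Ph/S,\qquad \widehat G=\widehat Ph/\widehat S .
$$

We use three elementary properties of (1).

- For a fixed sensor, $\mathcal T$ is continuous in $(m,P,\widehat m,\widehat P)$. Indeed, the expectation in (1) is the total variation distance between the joint densities $\xi(g_y)U_y(\xi)(x)$ and $\xi(g_y)U_y(\nu)(x)$, so Scheffé's lemma applies.
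- The sensor enters only through $J$. Both posteriors are determined by $J$ and $H^\top R^{-1}Y$, whose law given $X$ is $\mathcal N(JX,J)$.
- $\mathcal T$ is invariant under invertible affine changes of the state variable. In particular, the means enter only through $m-\widehat m$.

**Definition 2.1.** Given $P$ and a sensor, the covariance $\widehat P$ is *admissible* if $\mathcal T(\xi,\nu)\ge0$ for all $m,\widehat m\in\mathbb R^d$.

**Remark 2.2.** Some restriction on the observation model is unavoidable. Consider a binary observation with success probability $g(x)\in(0,1)$, and let $B=\{\xi>\nu\}$. Testing the two posteriors on $B$ gives

$$
\mathcal T(\xi,\nu)\le \mathbb E^{L(\xi)}[U_Y(\nu)(B)]-\nu(B)
=\frac{\operatorname{Cov}^\nu(g,\xi/\nu)\,\operatorname{Cov}^\nu(g,\mathbf 1_B)}{\nu(g)(1-\nu(g))}.
$$

For distinct Gaussian laws, the two covariances are linearly independent functionals of $g$, and they can be given opposite signs. Hence every such pair is expanded by some nonlinear observation.

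### 2.2. Aligned sensors

**Definition 2.3.** A sensor is *aligned* with $(P,\widehat P)$ if $PJ\widehat P=\widehat PJP$.

**Lemma 2.4.** *A sensor is aligned if, and only if, there are linear coordinates in which*

$$
P=I,\qquad \widehat P=\operatorname{diag}(k_1,\dots,k_d),\qquad J=\operatorname{diag}(\gamma_1,\dots,\gamma_d). \tag{3}
$$

*A scalar sensor is aligned if, and only if, $G$ and $\widehat G$ are parallel. If $\widehat P$ is a multiple of $P$, every sensor is aligned. Otherwise, some scalar sensor is not.*

*Proof.* The change of variables $x\mapsto Bx$ transforms $PJ\widehat P$ into $BPJ\widehat PB^\top$, so it preserves alignment. When $P=I$, alignment says that the symmetric matrices $J$ and $\widehat P$ commute. This proves the first claim. For a scalar sensor, $PJ\widehat P$ is a positive multiple of $G\widehat G^\top$, which is symmetric exactly when the gains are parallel. The third claim is immediate. Finally, if all scalar sensors are aligned, then every non-zero vector is an eigenvector of $P^{-1}\widehat P$, and this matrix is a multiple of $I$. ∎

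## 3. A differential form of the balance

### 3.1. Gradual assimilation

For $c\in(0,\infty)^d$ and $b\in\mathbb R^d$, consider the quadratic form

$$
W=\frac12\sum_{i=1}^d c_i(N_i-b_i)^2. \tag{4}
$$

Let $f$ be the density of $W$, and $f_j$ the density of $W+c_j\mathsf e$. The latter variable has the form (4) with two additional central terms of weight $c_j$. Polar coordinates show that $f(x)$ and $f_j(x)$ are positive and jointly smooth in $(x,c,b)$ for $x>0$.

Assume (3), and suppose that the $k_j$ are either all larger than one or all smaller than one. Given standard Brownian motions $B_j$, independent of each other and of $X\sim\xi$, let

$$
Z_j(\tau)=(\tau\wedge\gamma_j)X_j+B_j(\tau\wedge\gamma_j),\qquad 0\le\tau\le\bar\gamma:=\max_j\gamma_j .
$$

All coordinates are observed at the same rate, and coordinate $j$ is switched off at time $\gamma_j$. Let $\xi_\tau$ and $\nu_\tau$ be the posteriors obtained from $\xi$ and $\nu$ after observing $Z$ up to time $\tau$. They depend on the path only through $Z(\tau)$. Since $Z(\bar\gamma)$ has law $\mathcal N(JX,J)$ given $X$, the pair $(\xi_{\bar\gamma},\nu_{\bar\gamma})$ is distributed as $(U_Y(\xi),U_Y(\nu))$.

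Both posteriors are product Gaussian laws, with variances

$$
p_j=\frac1{1+\tau\wedge\gamma_j}\qquad\text{and}\qquad \widehat p_j=\frac1{k_j^{-1}+\tau\wedge\gamma_j}.
$$

Let $D=D(\tau)$ be the mean of $\xi_\tau$ minus the mean of $\nu_\tau$, and define

$$
a_j:=1-\frac{p_j}{\widehat p_j}=\frac{1-k_j^{-1}}{1+\tau\wedge\gamma_j},\qquad c_j:=|a_j|,\qquad b_j:=\frac{(1-a_j)D_j}{a_j\sqrt{p_j}}, \tag{5}
$$

$$
w:=\frac12\sum_{i=1}^d\Big(|\log(1-a_i)|+\frac{c_ib_i^2}{1-a_i}\Big). \tag{6}
$$

Completing the square shows that, under $\xi_\tau$, the function $\log(\nu_\tau/\xi_\tau)$ is distributed as

$$
\Lambda:=\frac12\sum_{i=1}^d\Big(a_i(N_i-b_i)^2+\log(1-a_i)-\frac{a_ib_i^2}{1-a_i}\Big)=\pm(W-w), \tag{7}
$$

where $\pm$ is the common sign of the $a_i$.

**Theorem 3.1 (Differential balance identity).** *Under the preceding assumptions,*

$$
\mathcal T(\xi,\nu)=\sum_{j=1}^d\int_0^{\gamma_j}\mathbb E\Big[D_j^2\Big(f_j(w)-\frac12f(w)\Big)\Big]\,d\tau, \tag{8}
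$$

*where $f$, $f_j$ and $w$ are computed from the parameters (5)–(6) at time $\tau$.*

The proof is deferred to Appendix A.1.

**Remark 3.2.** The corresponding formula for relative entropy has the integrand $\frac12\mathbb E[D_j^2]$ [14], which is always non-negative. In total variation, the squared error in the mean carries a weight whose sign has to be determined.

### 3.2. Two inequalities for quadratic forms

We first compare the densities at the mean of $W$.

**Theorem 3.3.** *For every quadratic form (4) and every $j$,*

$$
f_j(\mathbb EW)\ge\tfrac12f(\mathbb EW). \tag{9}
$$

*If $c_j=\min_ic_i$, then*

$$
f_j(\mathbb EW)\ge f(\mathbb EW). \tag{10}
$$

The proof is deferred to Appendix A.2.

**Remark 3.4.** Since $f=f_j+c_jf_j'$, inequality (10) states that $f_j'(\mathbb EW)\le0$. For equal weights, this is Sen's result that the mode of a noncentral $\chi^2$ law with $d+2$ degrees of freedom is at most its mean minus two [12]; see also [15, Proposition 3]. For central forms with unequal weights, densities with added exponential variables are compared by other methods in [10, 13].

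Exponential tilting moves the comparison to an arbitrary point. The function

$$
\psi(\lambda):=\frac{d}{d\lambda}\log\mathbb Ee^{\lambda W}=\frac12\sum_{i=1}^d\Big(\frac{c_i}{1-c_i\lambda}+\frac{c_ib_i^2}{(1-c_i\lambda)^2}\Big) \tag{11}
$$

increases strictly from $0$ to $\infty$ on $(-\infty,1/\max_ic_i)$.

**Corollary 3.5.** *Let $w>0$ and $\lambda=\psi^{-1}(w)$. Then*

$$
\frac{f_j(w)}{f(w)}\ge\frac1{2(1-c_j\lambda)}\quad\text{for every }j,
\qquad
\frac{f_j(w)}{f(w)}\ge\frac1{1-c_j\lambda}\quad\text{if }c_j=\min_ic_i .
$$

*Proof.* Comparing moment generating functions shows that $\tilde f(x)=e^{\lambda x}f(x)/\mathbb Ee^{\lambda W}$ is the density of a form (4) with parameters $\tilde c_i=c_i/(1-c_i\lambda)$ and $\tilde b_i^2=b_i^2/(1-c_i\lambda)$. This form has mean $w$, and its weights are ordered like the $c_i$. In the same way,

$$
\tilde f_j(x)=(1-c_j\lambda)\,e^{\lambda x}f_j(x)/\mathbb Ee^{\lambda W}.
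$$

Now apply Theorem 3.3 to $\tilde f$ and $\tilde f_j$. ∎

## 4. Admissible covariances

### 4.1. Inflated covariances

**Theorem 4.1.** *If $\widehat P\succeq P$, then $\widehat P$ is admissible for every aligned sensor.*

*Proof.* Use the coordinates (3), in which every $k_j\ge1$. By continuity, we may assume that every $k_j>1$. Then $a_i=c_i\in(0,1)$, and (6) gives

$$
w\ge\frac12\sum_{i=1}^d c_i(1+b_i^2)=\psi(0).
$$

Hence $\lambda=\psi^{-1}(w)\ge0$ and $0<1-c_j\lambda\le1$. By the first bound of Corollary 3.5, every integrand in (8) is non-negative. ∎

For scalar sensors, alignment is necessary. This requires no ordering of the covariances, and it holds at every noise level.

**Theorem 4.2.** *Let $P$ and $\widehat P$ be arbitrary. If a scalar sensor is not aligned, then the set of mean errors $m-\widehat m$ for which $\mathcal T(\xi,\nu)<0$ is open and non-empty.*

The proof is deferred to Appendix B.1. Together with Lemma 2.4, the two theorems give an exact criterion.

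**Corollary 4.3.** *For a scalar sensor, a covariance $\widehat P\succeq P$ is admissible if, and only if, the Kalman gains $G$ and $\widehat G$ are parallel.*

The proof of Theorem 4.2 uses distant means, for which both distances in (1) are close to one. The next result shows that expansion also affects small errors.

**Proposition 4.4.** *Let $d=2$ and $\xi=\mathcal N(0,I)$. There are a scalar sensor and Gaussian laws $\nu_\epsilon\ne\xi$, with covariances $\widehat P_\epsilon\succeq I$, such that $\|\xi-\nu_\epsilon\|_{\rm TV}\to0$ as $\epsilon\downarrow0$ and*

$$
\liminf_{\epsilon\downarrow0}\frac{\mathbb E^{L(\xi)}\big[\|U_Y(\xi)-U_Y(\nu_\epsilon)\|_{\rm TV}\big]}{\|\xi-\nu_\epsilon\|_{\rm TV}}>1 .
$$

The construction is given in Appendix B.2.

### 4.2. Proportional covariances

The substitution $c=1/k-1$ turns (2) into $\log(1+c)=c/2$. By concavity, this equation has a unique positive root $c_\star=1/k_\star-1=2.5128\ldots$, and for $c>0$,

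$$
\log(1+c)\ge c/2\quad\Longleftrightarrow\quad c\le c_\star. \tag{12}
$$

In particular $c_\star<3$, because $\log4<3/2$.

**Theorem 4.5.** *Let $\widehat P=kP$.*

*(i) If $k\ge k_\star$, then $\widehat P$ is admissible for every sensor.*

*(ii) If $k<k_\star$, $\widehat m=m$ and $H\ne0$, then $\mathcal T(\xi,\nu)<0$ for the sensor $(H,R/\eta)$ whenever $\eta>0$ is small enough.*

*Proof.* Every sensor is aligned, so we may assume (3) with all $k_j=k$.

(i) Theorem 4.1 covers $k\ge1$. For $k_\star\le k<1$, we have

$$
c_i=-a_i=\frac{1/k-1}{1+\tau\wedge\gamma_i}\le c_\star .
$$

Fix $j$ and $\tau<\gamma_j$. Coordinate $j$ has been observed for at least as long as any other, so $c_j=\min_ic_i$. Thus $1+c_i/c_j\ge2$ for every $i$. Using (11), (12) and $c_i<3$, we obtain

$$
\psi(-1/c_j)\le\frac12\sum_{i=1}^d\Big(\frac{c_i}2+\frac{c_ib_i^2}4\Big)\le\frac12\sum_{i=1}^d\Big(\log(1+c_i)+\frac{c_ib_i^2}{1+c_i}\Big)=w .
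$$

Therefore $\lambda=\psi^{-1}(w)\ge-1/c_j$, that is, $1-c_j\lambda\le2$. The second bound of Corollary 3.5 gives $f_j(w)\ge f(w)/2$, and (8) is non-negative.

(ii) The sensor $(H,R/\eta)$ has parameters $\eta\gamma_j$. Put $c_0=1/k-1>c_\star$. At $\tau=0$ we have $b=0$ and $w=\frac d2\log(1+c_0)$. The functions $f$ and $f_j$ are then gamma densities with scale $c_0$ and shapes $d/2$ and $d/2+1$. Hence

$$
\frac{f_j(w)}{f(w)}=\frac{2w}{dc_0}=\frac{\log(1+c_0)}{c_0}<\frac12 .
$$

So $\Theta_j(\tau):=f_j(w)-\frac12f(w)$ starts at a negative value $-\theta$.

The variables $\Theta_j(\tau)$ are bounded uniformly in $\eta\le1$, by (18) below. By continuity in $(w,c,b)$, they converge to $-\theta$ in $L^2$ as $\eta\downarrow0$, uniformly over $\tau\le\eta\bar\gamma$. Since $\widehat m=m$ and $k\neq1$, equation (15) below shows that $D_j(\tau)$ is a non-degenerate centred Gaussian variable for $0<\tau<\eta\gamma_j$. The Cauchy–Schwarz inequality gives

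$$
\mathbb E[D_j^2\Theta_j]\le\mathbb E[D_j^2]\big(-\theta+\sqrt3\,\|\Theta_j+\theta\|_{L^2}\big)<0
$$

for small $\eta$. At least one $\gamma_j$ is positive, so (8) is negative. ∎

We can now answer the question posed in Section 1.1.

**Theorem 4.6 (Characterization of non-expansive Kalman updates).** *For every $d\ge1$, the following statements are equivalent:*

*(i) $\widehat P$ is admissible for every sensor;*

*(ii) $\widehat P$ is admissible for every scalar sensor;*

*(iii) $\widehat P=kP$ for some $k\ge k_\star$.*

*Proof.* Theorem 4.5(i) shows that (iii) implies (i), and (i) contains (ii). Under (ii), every scalar sensor is aligned by Theorem 4.2. Lemma 2.4 then gives $\widehat P=kP$, and Theorem 4.5(ii) excludes $k<k_\star$. ∎

**Remark 4.7.** This accounts for the signs in [6, Table 1]. The two expansive entries have $k=0.001$ and $k=0.1$, and no choice of means or sensor can produce expansion at $k=0.5$. The entry with $k=0.25$ is non-expansive, but this ratio lies below the threshold. A sufficiently noisy sensor expands it even when the mean is correct.

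## 5. Examples

Consider a true and a misspecified model with transition kernels

$$
K_t(x,\cdot)=\mathcal N(A_tx,Q_t)\qquad\text{and}\qquad\widehat K_t(x,\cdot)=\mathcal N(\widehat A_tx,\widehat Q_t).
$$

They have Gaussian priors with covariances $P_0^+$ and $\widehat P_0^+$, and common sensors with information matrices $J_t$. The observations come from the true model. Let $\xi_t=\mathcal N(m_t,P_t)$ and $\widehat\xi_t=\mathcal N(\widehat m_t,\widehat P_t)$ be the predictive laws, assumed non-degenerate, and let $\pi_t$ and $\widehat\pi_t$ be the filters. Then

$$
P_t=A_tP_{t-1}^+A_t^\top+Q_t,\qquad P_t^+=(P_t^{-1}+J_t)^{-1}, \tag{13}
$$

and likewise for the misspecified model. We write

$$
\mathcal T_t:=\mathcal T(\xi_t,\widehat\xi_t)=\|\xi_t-\widehat\xi_t\|_{\rm TV}-\mathbb E\big[\|\pi_t-\widehat\pi_t\|_{\rm TV}\mid Y_{1:t-1}\big].
$$

The conditional non-expansivity hypothesis of [6], denoted there by $\widehat\xi_t\in\mathfrak U(\xi_t)$, is that $\mathcal T_t\ge0$ almost surely.

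### 5.1. Commuting and scalar systems

Updating usually destroys proportionality when $d\ge2$, but alignment can persist. Let $\mathcal A$ be a commutative algebra of real $d\times d$ matrices that contains $I$ and is closed under transposition. One example is the algebra of circulant matrices, which describes translation-invariant systems on a periodic grid.

**Proposition 5.1.** *We have $\mathcal T_t\ge0$ for every $t\ge1$ and every observation history in each of the following cases.*

*(i) The matrices $P_0^+,\widehat P_0^+,A_t,\widehat A_t,Q_t,\widehat Q_t,J_t$ all belong to $\mathcal A$, and*

$$
\widehat P_0^+\succeq P_0^+,\qquad \widehat A_t\widehat A_t^\top\succeq A_tA_t^\top,\qquad \widehat Q_t\succeq Q_t\qquad(t\ge1).
$$

*(ii) The state is scalar, and*

$$
\widehat P_0^+\ge k_\star P_0^+,\qquad|\widehat A_t|\ge|A_t|,\qquad\widehat Q_t\ge k_\star Q_t\qquad(t\ge1).
$$

*In (ii), $k_\star$ cannot be replaced by a smaller constant.*

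*Proof.* (i) The inverse of a matrix is a polynomial in that matrix, so both recursions (13) stay in $\mathcal A$. Thus the sensor is aligned at every time. The update preserves the Loewner order. So does the prediction, since $A_tP^+_{t-1}A_t^\top=(A_tA_t^\top)P^+_{t-1}$ and a product of commuting positive semidefinite matrices is positive semidefinite. Hence $\widehat P_t\succeq P_t$, and Theorem 4.1 applies.

(ii) Prediction clearly preserves the bound $\widehat P\ge k_\star P$. The update does too, because $\widehat P_t^{-1}+J_t\le(P_t^{-1}+J_t)/k_\star$. Theorem 4.5(i) applies. For sharpness, take $\widehat A_1=A_1$, $\widehat P_0^+=kP_0^+$, $\widehat Q_1=kQ_1$ and equal initial means, and use Theorem 4.5(ii). ∎

If only the prior is misspecified, it follows as in [6, Remark 3.12] that $\|\pi_t-\widehat\pi_t\|_{\rm TV}$ is a supermartingale in both cases.

### 5.2. Persistent expansion under inflation

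Now let the models be time-invariant, with $\widehat A=A$, with $Q,\widehat Q\succ0$ and with a scalar sensor. Suppose that the covariances start at fixed points of their recursions, so that $P_t=P$ and $\widehat P_t=\widehat P$. Put $F:=A(I-\widehat Gh^\top)$ and $v:=A(G-\widehat G)$.

**Proposition 5.2.** *If $G$ and $\widehat G$ are not parallel and $v,Fv,\dots,F^{d-1}v$ span $\mathbb R^d$, then*

$$
\liminf_{n\to\infty}\frac1n\,\#\{t\le n:\mathcal T_t<0\}>0\qquad\text{a.s.}
$$

*Proof.* The true innovations $e_t=Y_t-h^\top m_t$ are i.i.d. with law $\mathcal N(0,S)$, and

$$
m_{t+1}-\widehat m_{t+1}=F(m_t-\widehat m_t)+ve_t. \tag{14}
$$

The fixed-point equation for $\widehat P$ can be written as

$$
\widehat P=F\widehat PF^\top+R\,A\widehat G\widehat G^\top A^\top+\widehat Q .
$$

Since $\widehat P,\widehat Q\succ0$, the spectral radius of $F$ is less than one. Hence $m_t-\widehat m_t$ differs from the stationary ergodic solution of (14) by a term that tends to zero. By the spanning assumption, the stationary law is a non-degenerate Gaussian. Theorem 4.2 provides an open ball of mean errors on which $\mathcal T<0$. Apply the ergodic theorem to the concentric ball of half the radius. ∎

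For a concrete case, take

$$
A=\tfrac12I,\qquad h=(1,1)^\top,\qquad R=1,\qquad P=I,\qquad\widehat P=\operatorname{diag}(2,3),
$$

and define $Q=P-P^+/4$ and $\widehat Q=\widehat P-\widehat P^+/4$. Then $\frac34I\preceq Q\preceq I$ and $\widehat Q\succeq\frac32I$, so the model noise is strictly inflated. The gains are $G=(\frac13,\frac13)^\top$ and $\widehat G=(\frac13,\frac12)^\top$. The vectors $v$ and $Fv$ are non-zero multiples of $(0,1)^\top$ and $(-\frac13,\frac12)^\top$, so Proposition 5.2 applies.

## 6. Conclusions

We have determined the misspecified covariances for which no Kalman update can increase the expected total variation error. They are the multiples $kP$ of the true covariance with $k\ge k_\star$. More general inflations are admissible for aligned sensors and, among scalar sensors, only for those.

Conditional non-expansivity can therefore be verified for useful classes of multivariate models. It also fails persistently for some two-dimensional filters with stable error dynamics, so expansion should not be read as instability.

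We have not characterized admissibility for a fixed non-aligned sensor of rank at least two, or for a fixed aligned sensor and a general $\widehat P\not\succeq P$. The weaker condition $\mathbb E[\mathcal T_t]\ge0$, in which the mean error is averaged over the observation history, also remains to be studied.

## Appendix A. Technical proofs of Section 3

### A.1. Proof of Theorem 3.1

**Evolution of the Hellinger transform.** Let $s=\frac12+i\omega$ with $\omega\in\mathbb R$, put $q=s(1-s)$, and set

$$
M_\tau(s):=\int\xi_\tau^{1-s}\nu_\tau^{s}\,dx .
$$

Then $|M_\tau(s)|\le1$. Gaussian integration gives $M_\tau(s)=\prod_j\mu(p_j,\widehat p_j,D_j)$, where

$$
\mu(p,\widehat p,D)=p^{s/2}\,\widehat p^{\,(1-s)/2}\,v^{-1/2}\exp\Big(-\frac{qD^2}{2v}\Big),\qquad v=sp+(1-s)\widehat p .
$$

For $\tau<\gamma_j$, the Kalman–Bucy equations give

$$
dp_j=-p_j^2\,d\tau,\qquad d\widehat p_j=-\widehat p_j^{\,2}\,d\tau,\qquad dD_j=-\widehat p_jD_j\,d\tau+(p_j-\widehat p_j)\,d\beta_j, \tag{15}
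$$

where the true innovations $\beta_j$ are independent Brownian motions. After time $\gamma_j$ these quantities are constant.

Write $e=\widehat p-p$ and note that $sp^2+(1-s)\widehat p^{\,2}=v^2+qe^2$. The three parts of the generator of (15) act as follows:

$$
\begin{aligned}
-\mu^{-1}\big(p^2\partial_p+\widehat p^{\,2}\partial_{\widehat p}\big)\mu&=\frac{qe^2}{2v}-\frac{qD^2}2-\frac{q^2e^2D^2}{2v^2},\\
-\mu^{-1}\,\widehat pD\,\partial_D\mu&=\frac{q\widehat pD^2}{v},\\
\tfrac12e^2\mu^{-1}\,\partial_D^2\mu&=\frac{q^2e^2D^2}{2v^2}-\frac{qe^2}{2v}.
\end{aligned}
$$

Their sum is $qD^2(\widehat p/v-\frac12)$, and $v/\widehat p=1-as$ with $a=1-p/\widehat p$. The stochastic integrals in Itô's formula are martingales, since $|M_\tau|\le1$ and $D$ has bounded second moments. Therefore

$$
\frac{\mathbb EM_{\bar\gamma}(s)-M_0(s)}{s(1-s)}=\sum_{j=1}^d\int_0^{\gamma_j}\mathbb E\Big[D_j^2M_\tau(s)\Big(\frac1{1-a_js}-\frac12\Big)\Big]\,d\tau. \tag{16}
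$$

**Inversion.** For $x\in\mathbb R$ and $\epsilon>0$, elementary Fourier transforms give

$$
\frac1{2\pi}\int_{\mathbb R}\frac{e^{sx+\epsilon s^2/2}}{s(1-s)}\,d\omega=\mathbb E\min\{1,e^{x+\sqrt\epsilon N}\},
\qquad
\frac1{2\pi}\int_{\mathbb R}e^{sx+\epsilon s^2/2}\,d\omega=\varphi_\epsilon(x).
$$

By (7), given the observations, $M_\tau(s)$ is the moment generating function of $\Lambda=\pm(W-w)$. Similarly, $M_\tau(s)/(1-a_js)$ is that of $\pm(W+c_j\mathsf e-w)$.

Multiply (16) by $e^{\epsilon s^2/2}/(2\pi)$ and integrate over $\omega$. Fubini's theorem applies because $|1-a_js|\ge\frac12$. We obtain

$$
\mathbb E\,O^\epsilon_{\bar\gamma}-O^\epsilon_0=\sum_{j=1}^d\int_0^{\gamma_j}\mathbb E\Big[D_j^2\,\big((f_j-\tfrac12f)*\varphi_\epsilon\big)(w)\Big]\,d\tau, \tag{17}
$$

where $O^\epsilon_\tau$ is the expectation of $\min\{1,e^{\Lambda+\sqrt\epsilon N}\}$ given the observations up to time $\tau$.

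**Removal of the smoothing.** As $\epsilon\downarrow0$, $O^\epsilon_\tau$ converges boundedly to $O(\xi_\tau,\nu_\tau)$. Thus the left side of (17) tends to $\mathcal T(\xi,\nu)$.

On the right side, the convolutions converge pointwise because the densities are continuous at $w>0$. For domination, polar coordinates give, for every $b$,

$$
f_j\le\frac1{c_j},\qquad f\le\frac1{\sqrt{c_1c_2}}\ \text{ if }d\ge2,\qquad f(x)\le\frac1{\sqrt{\pi c_1x}}\ \text{ if }d=1. \tag{18}
$$

By (5)–(6), the $c_i$ are bounded away from zero and $w\ge w_0$ for a deterministic $w_0>0$. Hence $f_j*\varphi_\epsilon$ is uniformly bounded, and so is

$$
(f*\varphi_\epsilon)(w)\le\sup_{x\ge w_0/2}f(x)+\sup_{\epsilon>0}\varphi_\epsilon(w_0/2).
$$

Dominated convergence gives (8). ∎

### A.2. Proof of Theorem 3.3

For $\alpha_i>0$, $\beta_i\ge0$ and $c_i>0$, define

$$
\kappa(s):=\sum_{i=1}^d\Big(-\alpha_i\log(1-c_is)+\frac{\beta_ic_is}{1-c_is}-(\alpha_i+\beta_i)c_is\Big). \tag{19}
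$$

Write $\underline c=\min_ic_i$, $\overline c=\max_ic_i$ and $\mu=\sum_i(\alpha_i+\beta_i)c_i$. The function $\kappa$ is holomorphic on $\mathbb C\setminus[1/\overline c,\infty)$. For $\alpha_i=\frac12$ and $\beta_i=b_i^2/2$, it is the cumulant generating function of $W-\mathbb EW$. Let $\mathcal Q$ denote the open first quadrant. We need two lemmas.

**Lemma A.1.** *There is a locally absolutely continuous path $\sigma:[0,\infty)\to\mathbb C$, with $\sigma(0)=0$ and $|\sigma(u)|\to\infty$, such that for every $u>0$,*

$$
\sigma(u)\in\mathcal Q,\qquad\kappa(\sigma(u))=-u,\qquad-\arg\big(1-\underline c\,\sigma(u)\big)\ge\underline c\,\operatorname{Im}\sigma(u).
$$

*Proof. Step 1: points where $\kappa$ is real.* Let $s=x+iy$ with $y>0$ and $\operatorname{Im}\kappa(s)=0$. Put $\theta_i=-\arg(1-c_is)\in(0,\pi)$. Then

$$
0=\sum_{i=1}^d\Big(\alpha_i(\theta_i-c_iy)+\beta_ic_iy\big(|1-c_is|^{-2}-1\big)\Big). \tag{20}
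$$

If $\theta_i<c_iy$, then $c_iy/|1-c_is|=\sin\theta_i<c_iy$. In that case $|1-c_is|>1$ and the $i$th summand is negative. Hence $\theta_i\ge c_iy$ for some $i$, and in particular $c_iy<\pi$.

Since $\cot\theta_i=(1-c_ix)/(c_iy)$, the inequality $\theta_i\ge c_iy$ is equivalent to

$$
\frac xy\ge\frac1{c_iy}-\cot(c_iy).
$$

The function $t\mapsto1/t-\cot t$ is positive and increasing on $(0,\pi)$. So the last inequality remains true with $\underline c$ in place of $c_i$. We conclude that

$$
x>0,\qquad y<\pi/\underline c,\qquad-\arg(1-\underline cs)\ge\underline cy. \tag{21}
$$

*Step 2: construction of the path.* We have $\kappa(0)=\kappa'(0)=0$ and $\kappa''(0)>0$. Near the origin, therefore, $\kappa=\zeta^2$ for a conformal map $\zeta$ with $\zeta(0)=0$ and $\zeta'(0)>0$. For small $u>0$, the point $\sigma(u)=\zeta^{-1}(i\sqrt u)$ lies in the upper half-plane and solves $\kappa(\sigma(u))=-u$.

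Around any point $z$ of the upper half-plane, $\kappa-\kappa(z)$ is a power of a conformal coordinate. The solution can thus be continued through $z$, with a choice of branch if $\kappa'(z)=0$. There are finitely many such points, because $\kappa'$ is rational, and each is visited at most once. We obtain a locally absolutely continuous solution on a maximal interval $[0,u_*)$.

As $u\uparrow u_*$, the path has no cluster point in the upper half-plane. This is clear if $u_*=\infty$. Otherwise, a cluster point would be an isolated solution of $\kappa=-u_*$. The path would then converge to it and could be continued.

*Step 3: the path tends to infinity.* By (21), it remains to exclude a real cluster point $x_0\ge0$. If $x_0<1/\overline c$, then $\kappa(x_0)\ge0$ by convexity, which is incompatible with $\kappa(\sigma(u))=-u$.

For the other cases, note that (20) implies $\sum_i\alpha_i\theta_i\le\mu y$. So all the $\theta_i$ tend to zero along a sequence of points of the path that converges to $x_0$. This is impossible if $x_0>1/\overline c$, since $\theta_i\to\pi$ when $c_i=\overline c$.

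Finally, let $x_0=1/\overline c$. For the indices with $c_i=\overline c$, we have $-\log|1-c_is|\to\infty$, and $\theta_i\to0$ gives $\operatorname{Re}\frac{c_is}{1-c_is}\ge-1$ eventually. The other terms of (19) stay bounded. Thus $\operatorname{Re}\kappa\to+\infty$, again a contradiction.

Hence $|\sigma(u)|\to\infty$. By (21), $\operatorname{Re}\sigma(u)\to\infty$. This forces $\operatorname{Re}\kappa(\sigma(u))\to-\infty$, so $u_*=\infty$. ∎

**Lemma A.2.** *The function*

$$
\Psi_0(s):=\int_0^s(1+z)(1-z)^{-3/2}e^{-z/2}\,dz
$$

*has non-negative imaginary part on $\mathcal Q$.*

*Proof.* By the minimum principle for harmonic functions, it suffices to check that $\liminf\operatorname{Im}\Psi_0\ge0$ at each boundary point of $\mathcal Q$, including infinity.

*The real axis and infinity.* Let $\chi(z)=(1-z)^{-1/2}e^{-z/2}$. The integrand equals $\chi+4\chi'$, so

$$
\Psi_0(s)=4\chi(s)-4+\int_0^s\chi(z)\,dz .
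$$

The boundary values of $\chi$ are real on $[0,1)$, and they are positive multiples of $i$ on $(1,\infty)$. Its singularity at $1$ is integrable. This settles all real points except $1$.

For $s\in\mathcal Q$ with $|1-s|\le1$, the angle $\theta=-\arg(1-s)$ satisfies $\pi>\theta\ge\sin\theta\ge\operatorname{Im}s$. Hence $\arg\chi(s)=(\theta-\operatorname{Im}s)/2\in[0,\pi/2)$. The integral of $\chi$ has a real limit at $1$, so this point is settled as well.

As $|s|\to\infty$ in $\mathcal Q$, we have $\chi(s)\to0$. By Jordan's lemma, $\int_0^s\chi$ converges to its limit along the upper side of the real axis, whose imaginary part is positive.

*The imaginary axis.* Here

$$
\operatorname{Im}\Psi_0(iy)=\int_0^y\rho(t)\cos\vartheta(t)\,dt,\qquad\rho(t)=(1+t^2)^{-1/4},\qquad\vartheta(t)=\tfrac52\arctan t-\tfrac t2 .
$$

The phase $\vartheta$ is concave, satisfies $\vartheta(t)\le2t$, and is largest at $t=2$. Moreover,

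$$
\vartheta(1)=1.463\ldots<\tfrac\pi2,\qquad \tfrac\pi2<\vartheta(2)=1.767\ldots<\tfrac\pi2+\tfrac15,\qquad\vartheta(\tfrac72)=1.481\ldots<\tfrac\pi2 .
$$

So $\vartheta=\pi/2$ at exactly two points, $t_1\in(1,2)$ and $t_2\in(2,\frac72)$.

On $[0,t_1]$ the integrand is non-negative, and its integral is at least $\rho(1)\int_0^{\pi/4}\cos2t\,dt=\rho(1)/2$. On $[t_1,t_2]$, an interval of length less than $5/2$, the integrand is at least $-\rho(1)/5$. This proves the claim for $y\le t_2$.

For $y>t_2$, the substitution $r=\pi/2-\vartheta(t)$ turns the remaining integral into

$$
\int_0^{\pi/2-\vartheta(y)}\frac{\rho}{|\vartheta'|}\,\sin r\,dr .
$$

The weight $\rho/|\vartheta'|$ is positive and decreasing, so this integral is non-negative. ∎

**Proof of Theorem 3.3.** Take $\alpha_i=\frac12$ and $\beta_i=b_i^2/2$ in (19). Both densities are integrable and smooth near $\mathbb EW>0$. Fourier inversion therefore gives the improper integrals

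$$
\pi f(\mathbb EW)=\operatorname{Im}\int_0^{i\infty}e^{\kappa(s)}\,ds,\qquad
\pi f_j(\mathbb EW)=\operatorname{Im}\int_0^{i\infty}\frac{e^{\kappa(s)}}{1-c_js}\,ds. \tag{22}
$$

For large $|s|$ in the first quadrant, the integrands are $O(|s|^{-1/2}e^{-\mu\operatorname{Re}s})$. By Cauchy's theorem and Jordan's lemma, the imaginary half-axis can be replaced by any path from $0$ to infinity through $\mathcal Q$.

We use the following observation twice. Let $\tilde\kappa$ have the form (19), and let $\sigma$ be its path from Lemma A.1. Let $\Psi$ be holomorphic near this path, with $\Psi(0)=0$ and $\operatorname{Im}\Psi\circ\sigma\ge0$. Integration by parts gives, for every $u_1>0$,

$$
\operatorname{Im}\int_{\sigma|_{[0,u_1]}}e^{\tilde\kappa}\Psi'\,ds=e^{-u_1}\operatorname{Im}\Psi(\sigma(u_1))+\int_0^{u_1}e^{-u}\operatorname{Im}\Psi(\sigma(u))\,du\ge0. \tag{23}
$$

*Proof of (10).* Take $\tilde\kappa=\kappa$ and $\Psi(s)=-\underline c^{-1}\log(1-\underline cs)-s$. Lemma A.1 gives $\operatorname{Im}\Psi\circ\sigma\ge0$. Since $\Psi'(s)=(1-\underline cs)^{-1}-1$, the limit of (23) as $u_1\to\infty$ is $\pi(f_j-f)(\mathbb EW)$.

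*Proof of (9).* By scaling $W$, we may assume that $c_j=1$. For $\eta\in(0,1)$, let $\kappa_\eta$ be obtained from $\kappa$ by changing $\alpha_j$ from $\frac12$ to $\eta$. Then

$$
e^{\kappa_\eta(s)}\Psi_0'(s)=e^{\kappa(s)}\Big(\frac2{1-s}-1\Big)(1-s)^{-\eta}e^{-\eta s}. \tag{24}
$$

By Lemma A.2 and (23), the integral of (24) along the path of $\kappa_\eta$ has non-negative imaginary part. This integrand obeys the same decay bound as those in (22), so we may move the path to the ray $\arg s=\pi/4$. On that ray it is dominated by an integrable function, uniformly in $\eta$. Letting $\eta\downarrow0$ and using (22), we obtain $(2f_j-f)(\mathbb EW)\ge0$. ∎

## Appendix B. Technical proofs of Section 4

### B.1. Proof of Theorem 4.2

Openness follows from continuity. To find an expansive pair, we move the means apart and compare the exponential rates at which the overlaps decay, using Chernoff's bound [2].

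**The prior overlap.** For a non-zero $n\in\mathbb R^d$, to be chosen below, let

$$
\alpha=(n^\top Pn)^{-1/2},\qquad\widehat\alpha=(n^\top\widehat Pn)^{-1/2},\qquad m=T\alpha Pn,\qquad\widehat m=-T\widehat\alpha\widehat Pn,
$$

where $T$ is large. Up to factors that do not depend on $T$ or $x$, the two densities are

$$
\exp\big(-\tfrac12T^2+T\alpha n^\top x-\tfrac12x^\top P^{-1}x\big)
\quad\text{and}\quad
\exp\big(-\tfrac12T^2-T\widehat\alpha n^\top x-\tfrac12x^\top\widehat P^{-1}x\big).
$$

Integrating their minimum over the unit ball gives

$$
O(\xi,\nu)\ge\exp\big(-\tfrac12T^2-C_0(1+T)\big). \tag{25}
$$

Here and below, the $C_i$ are positive constants independent of $T$.

**The posterior overlap.** Choose $s=\alpha/(\alpha+\widehat\alpha)\in(0,1)$. The linear terms then cancel in the geometric mean:

$$
\xi^{1-s}\nu^s=C_1e^{-T^2/2}\,\mathcal N(0,P_s),\qquad P_s^{-1}=(1-s)P^{-1}+s\widehat P^{-1}.
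$$

Put $S_s=h^\top P_sh+R$, $r=\alpha h^\top Pn$ and $\widehat r=-\widehat\alpha h^\top\widehat Pn$. The observation laws under $\xi$ and $\nu$ are $\mathcal N(Tr,S)$ and $\mathcal N(T\widehat r,\widehat S)$. Bounding the minimum by the geometric mean, we obtain

$$
\begin{aligned}
\mathbb E^{L(\xi)}O\big(U_Y(\xi),U_Y(\nu)\big)
&\le\iint\xi^{1-s}\nu^s\,g_y\,\Big(\frac{\xi(g_y)}{\nu(g_y)}\Big)^s\,dx\,dy\\
&=C_2e^{-T^2/2}\int e^{-T^2I(y/T)}\,dy,
\end{aligned}
$$

where

$$
I(y)=\frac{y^2}{2S_s}+\frac s2\Big(\frac{(y-r)^2}S-\frac{(y-\widehat r)^2}{\widehat S}\Big).
$$

The double integral is at most one by Hölder's inequality. Hence the quadratic $I$ has a positive leading coefficient, and the bound equals $C_3\exp(-T^2/2-T^2\min I)$. In view of (25), it suffices to choose $n$ so that $\min I>0$.

**Choice of the direction.** The vectors $Ph$ and $\widehat Ph$ are linearly independent. So there are $n_0$ and $n_1$ at which $(h^\top Pn,-h^\top\widehat Pn)$ equals $(0,1)$ and $(1,0)$, respectively. On the open segment between them, $r$ and $\widehat r$ are positive, and $r/\widehat r$ takes every value in $(0,\infty)$. There are three cases.

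- If $\widehat S>S$, choose $r=\widehat r$. Then, for every $y$,
$$
I(y)=\frac{y^2}{2S_s}+\frac s2\Big(\frac1S-\frac1{\widehat S}\Big)(y-r)^2>0 .
$$
- If $\widehat S<S$, choose $r/S=\widehat r/\widehat S$. Then $I$ has no linear term, and
$$
\min I=I(0)=\frac s2\Big(\frac rS\Big)^2(S-\widehat S)>0 .
$$
- If $\widehat S=S$, direct minimization gives
$$
\min I=\frac{s(r-\widehat r)}{2S}\Big(r+\widehat r-\frac{sS_s}S(r-\widehat r)\Big).
$$
Since $S_s$ is bounded over $s\in[0,1]$, this is positive when $r/\widehat r$ is slightly larger than one.

In each case $\mathcal T(\xi,\nu)<0$ for all large $T$. ∎

### B.2. Proof of Proposition 4.4

For $b>0$, consider the function

$$
\ell(x)=\ell_0(x_1)+bx_2,\qquad\ell_0(x_1)=\tfrac12\big((x_1+1)^2-2\big),
$$

which has mean zero under $\xi$. Let $v_1=\mathbb E[X\ell(X)]=(1,b)^\top$ and $v_2=\mathbb E[X\operatorname{sign}\ell(X)]$.

The roots of $\ell_0$ are $x_\pm=-1\pm\sqrt2$. As $b\downarrow0$, the first coordinate of $v_2$ tends to $2(\varphi(x_+)-\varphi(x_-))$. The second coordinate is

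$$
2\,\mathbb E\,\varphi\big(\ell_0(X_1)/b\big)=\sqrt2\,b\,\big(\varphi(x_+)+\varphi(x_-)\big)+o(b).
$$

Since

$$
\frac{\varphi(x_+)-\varphi(x_-)}{\varphi(x_+)+\varphi(x_-)}=\tanh\sqrt2\ne\frac1{\sqrt2},
$$

the vectors $v_1$ and $v_2$ are linearly independent for small $b$. Fix such a $b$, and a unit vector $u$ with $(u^\top v_1)(u^\top v_2)<0$.

Consider the scalar sensor $Y=\rho\,u^\top X+\sqrt{1-\rho^2}\,N$. Then

$$
\bar\ell(Y):=\mathbb E[\ell(X)\mid Y]=\rho\,(u^\top v_1)Y+\tfrac12\rho^2u_1^2(Y^2-1).
$$

Using $\mathbb E[Y\mid X]=\rho\,u^\top X$ and $\mathbb E[Y^2-1\mid X]=\rho^2((u^\top X)^2-1)$, we find

$$
\mathbb E\big[\bar\ell(Y)\operatorname{sign}\ell(X)\big]=\rho^2(u^\top v_1)(u^\top v_2)+O(\rho^4).
$$

Fix $\rho>0$ so small that this is negative. Then

$$
\mathbb E|\ell(X)-\bar\ell(Y)|\ge\mathbb E\big[(\ell(X)-\bar\ell(Y))\operatorname{sign}\ell(X)\big]>\mathbb E|\ell(X)|. \tag{26}
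$$

For $0<\epsilon<1$, let $\nu_\epsilon=r_\epsilon\xi$ with $r_\epsilon=e^{\epsilon\ell}/\xi(e^{\epsilon\ell})$. This law is Gaussian, with covariance $\operatorname{diag}((1-\epsilon)^{-1},1)\succeq I$. Bayes' rule gives

$$
2\|\xi-\nu_\epsilon\|_{\rm TV}=\mathbb E|r_\epsilon(X)-1|,
$$

$$
2\,\mathbb E^{L(\xi)}\|U_Y(\xi)-U_Y(\nu_\epsilon)\|_{\rm TV}=\mathbb E\Big|\frac{r_\epsilon(X)}{\mathbb E[r_\epsilon(X)\mid Y]}-1\Big| .
$$

Divide both expressions by $\epsilon$ and let $\epsilon\downarrow0$. The first tends to $\mathbb E|\ell(X)|$ by dominated convergence. By Fatou's lemma, the lower limit of the second is at least $\mathbb E|\ell(X)-\bar\ell(Y)|$. The claim follows from (26). ∎
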